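# A Short Proof of the Anti-Unwinding Property in Sliding Mode Attitude Maneuver Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the anti-unwinding sliding mode law of Dong, Wu and Zhang for rigid spacecraft. First, both conclusions of their main theorem are derived from one differential inequality, for the unchanged law and every positive definite inertia matrix. If the constant gain is at least the disturbance bound, a spacecraft starting from rest does not unwind before it reaches the switching surface. If the gain exceeds that bound, the surface is reached in finite time; this is false at equality, which the original statement allowed. Then, the stronger property pursued in the original proof, monotonicity of the rotation angle, is shown to fail in general. It is proven for motions from rest under an explicit gain condition, which covers all diagonal inertia matrices and the original numerical data.

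## I. Introduction

A unit quaternion and its negative describe the same attitude. A feedback law that ignores this fact may turn a spacecraft through a large angle although a small one would do. This behavior is known as unwinding, and its topological origin was explained in [2].

Several remedies are available. In [3], an attitude error function that vanishes at both target quaternions was used. In [4], the initial sign of the scalar part of the quaternion was built into a sliding surface. Barrier and potential functions were employed in [5] and [6], respectively. For sliding mode control, the delicate stage is the reaching phase, since a well-chosen surface says nothing about the motion that precedes sliding.

Dong, Wu and Zhang [1] treated this stage by adding a dynamic term to the switching gain. Their main theorem [1, Section III-C, Theorem 5] asserts that the surface is reached in finite time and that no unwinding occurs on the way. Its proof combines a finite-time stability lemma, two lemmas on idempotent matrices, a projection onto the Euler axis, and four sign cases. The companion paper [7] follows the same steps for modified Rodrigues parameters. Both measure the switching function in the Euclidean norm, and both use two estimates on the inverse inertia matrix that can fail when it is not diagonal.

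The contribution of the present paper is twofold.

First, the theorem is proven in a few lines, with no auxiliary lemma, projection or sign case (Theorem 2). In a suitably scaled inertia norm, the switching function is a lower bound for a quantity that would have to vanish if unwinding occurred. The only change to the statement is that finite-time reaching requires the constant gain to exceed the disturbance bound strictly. An example shows that this change is unavoidable.

Secondly, the proof in [1] aims at a property stronger than the absence of unwinding, namely a monotone rotation angle. This property is false in general. Theorem 3 establishes it for motions from rest under a gain condition that holds whenever the two estimates of [1] are valid. Theorem 2 does not depend on this addition.

The control law, and the idea of comparing the accumulated dynamic gain with the change of the function $g$ below, are due to [1]. Inertia-weighted Lyapunov functions and diagonal dominance are classical tools [8], [9]. Keeping the scalar part of the quaternion away from zero is also the principle of [5]. What is added here is the observation that the weighted norm matches the gain of [1] exactly and supplies such a barrier. All comments on [1] refer to its arXiv text.

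Section II formulates the problem. Section III recalls the controller and gives the proofs. Section IV contains the examples, and Section V concludes.

Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, and $\boldsymbol x^\times\boldsymbol y=\boldsymbol x\times\boldsymbol y$. We write $x_+=\max\{x,0\}$.

## II. Attitude Maneuver Problem Formulation

### A. Attitude Error Kinematics and Dynamics

For a constant desired attitude, the unit error quaternion $(q_0,\boldsymbol q_{\rm v})$ and the angular velocity $\boldsymbol\omega$ satisfy

$$
\begin{aligned}
\dot q_0&=-\tfrac12\boldsymbol q_{\rm v}^{\rm T}\boldsymbol\omega,\qquad
\dot{\boldsymbol q}_{\rm v}=\tfrac12\left(q_0I_3+\boldsymbol q_{\rm v}^\times\right)\boldsymbol\omega,\\
J\dot{\boldsymbol\omega}&=-\boldsymbol\omega^\times J\boldsymbol\omega+\boldsymbol u+\boldsymbol d .
\end{aligned}\tag{1}
$$

Here $J$ is the symmetric positive definite inertia matrix, $\boldsymbol u$ is the control torque, and $\boldsymbol d$ is a measurable disturbance with $\|\boldsymbol d(t)\|\le D$. Put

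$$
\mu:=\lambda_{\max}(J)=1/\lambda_{\min}(J^{-1}).
$$

The rotation angle is $\theta=2\arccos q_0\in[0,2\pi]$. Where $\boldsymbol q_{\rm v}\ne0$, the Euler axis is $\boldsymbol e=\boldsymbol q_{\rm v}/\|\boldsymbol q_{\rm v}\|$, and (1) gives

$$
\dot\theta=\boldsymbol e^{\rm T}\boldsymbol\omega. \tag{2}
$$

The axis is not assumed to be constant.

### B. Unwinding Phenomenon

Both $q_0=1$ and $q_0=-1$ represent the desired attitude. As described in [1, Section II-C], unwinding occurs when $q_0$ is driven through zero to the farther of these values, so that $\theta$ changes by more than $\pi$. Accordingly, unwinding is *avoided* on a time interval if $q_0(t)q_0(0)>0$ throughout it. Then $\theta$ stays on its initial side of $\pi$.

We call a maneuver *monotone* if $|q_0|$ is nondecreasing. Then $\theta$ never increases if $\theta(0)<\pi$, and never decreases if $\theta(0)>\pi$.

### C. Control Objective

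A rest-to-rest maneuver starts with $\boldsymbol\omega(0)=0$. For $q_0(0)\neq0$, the objective is to avoid unwinding at all times and to achieve

$$
\lim_{t\to\infty}q_0(t)=\operatorname{sgn}q_0(0),\qquad \lim_{t\to\infty}\boldsymbol\omega(t)=0. \tag{3}
$$

## III. Controller Analysis

### A. Switching Surface

Fix $\lambda>0$. Following [1], define

$$
\boldsymbol s=\boldsymbol\omega+\lambda\boldsymbol\sigma,\qquad
\boldsymbol\sigma=\sinh(q_0)\,\boldsymbol q_{\rm v},\qquad
g=\sinh(q_0)\,\|\boldsymbol q_{\rm v}\|. \tag{4}
$$

Note that $|g|=\|\boldsymbol\sigma\|$. For completeness, we first treat the sliding phase, which corresponds to [1, Theorem 4].

**Theorem 1.** *Suppose that $\boldsymbol s=0$ for $t\ge t_0$ and that $q_0(t_0)\ne0$. Then $q_0$ tends monotonically to $\operatorname{sgn}q_0(t_0)$, and $\boldsymbol\omega\to0$.*

*Proof.* With $\boldsymbol\omega=-\lambda\boldsymbol\sigma$, the first equation of (1) becomes

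$$
\dot q_0=\tfrac\lambda2(1-q_0^2)\sinh q_0 .
$$

The right side is positive on $(0,1)$, negative on $(-1,0)$, and zero at $\pm1$. This gives the claim for $q_0$. Hence $\boldsymbol q_{\rm v}\to0$ and $\boldsymbol\omega\to0$. ∎

The value $q_0=0$ has to be excluded, because such a point of the surface is an equilibrium of the sliding motion.

### B. Anti-Unwinding Control Law

The law of [1] is

$$
\begin{aligned}
\boldsymbol u&=\boldsymbol\omega^\times J\boldsymbol\omega-\lambda J\dot{\boldsymbol\sigma}-(\gamma_1+\gamma_2)\operatorname{sgn}(\boldsymbol s),\\
\gamma_1&\ge D,\qquad \gamma_2=\lambda\mu|\dot g|,
\end{aligned}\tag{5}
$$

where the sign is taken componentwise. Substitution into (1) gives

$$
J\dot{\boldsymbol s}=-(\gamma_1+\lambda\mu|\dot g|)\operatorname{sgn}(\boldsymbol s)+\boldsymbol d. \tag{6}
$$

A *trajectory* is a locally absolutely continuous function on $[0,\infty)$ that satisfies (1) and (5) almost everywhere, where $\operatorname{sgn}(0)$ may take any value in $[-1,1]$. This covers the sign convention of [1] as well as Filippov solutions [10].

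Since $g$ is a Lipschitz function of the quaternion, it is locally absolutely continuous along a trajectory. The same holds for $|g|$ and for any norm of $\boldsymbol s$. Relations between derivatives are understood almost everywhere.

### C. Convergence Analysis

Let $\delta:=\gamma_1-D\ge0$. Let $T\in[0,\infty]$ be the first time at which $\boldsymbol s=0$, with $T=\infty$ if there is none. The main theorem is as follows.

**Theorem 2.** *Every trajectory of (1) under the law (5) has the following properties.*

*(i) If $\delta>0$, then $T\le\mu\|\boldsymbol s(0)\|/\delta$. For every $\delta\ge0$, the function $\boldsymbol s$ remains zero once it has reached zero.*

*(ii) If $\boldsymbol\omega(0)=0$, then unwinding is avoided on $[0,T)$.*

*Proof.* Let

$$
W:=\sqrt{\boldsymbol s^{\rm T}J\boldsymbol s/\mu}\;\le\;\|\boldsymbol s\|.
$$

Since $\boldsymbol s^{\rm T}\operatorname{sgn}(\boldsymbol s)=\sum_i|s_i|\ge\|\boldsymbol s\|$ and $\boldsymbol s^{\rm T}\boldsymbol d\le D\|\boldsymbol s\|$, equation (6) yields

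$$
\mu W\dot W=\boldsymbol s^{\rm T}J\dot{\boldsymbol s}\le-(\delta+\lambda\mu|\dot g|)\|\boldsymbol s\|\le-(\delta+\lambda\mu|\dot g|)W .
$$

Thus $W$ is nonincreasing, and on $[0,T)$, where $W>0$,

$$
\dot W\le-\delta/\mu-\lambda|\dot g|. \tag{7}
$$

This proves (i).

If $\boldsymbol\omega(0)=0$, then $\lambda|g(0)|=\|\boldsymbol s(0)\|\ge W(0)$. By (7), the function $\lambda|g|-W$ has derivative at least $\delta/\mu$ on $[0,T)$. Therefore

$$
\lambda|g(t)|\ge W(t)+\delta t/\mu>0,\qquad 0\le t<T. \tag{8}
$$

Since $g$ vanishes whenever $q_0$ does, $q_0$ has no zero on $[0,T)$. This proves (ii). ∎

The two phases can now be joined.

**Corollary 1.** *If $\gamma_1>D$, $\boldsymbol\omega(0)=0$ and $q_0(0)\ne0$, then unwinding is avoided for all $t\geq0$, and (3) holds.*

*Proof.* By Theorem 2, $T$ is finite. If $T>0$, letting $t\to T$ in (8) gives $\lambda|g(T)|\ge\delta T/\mu>0$. Hence $q_0$ keeps its sign on $[0,T]$, which is trivial if $T=0$. Theorem 1 applies from time $T$. ∎

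### D. Monotonicity of the Rotation Angle

The proof of the main theorem is complete. We next examine the stronger property sought in the proof in [1]. Let $\boldsymbol a_i^{\rm T}=[a_{i1}\ a_{i2}\ a_{i3}]$ be the $i$th row of $J^{-1}$, and put

$$
m_i:=a_{ii}-\sum_{j\ne i}|a_{ij}|.
$$

**Theorem 3.** *Consider (1) under the law (5), with $\boldsymbol\omega(0)=0$.*

*(i) Every maneuver is monotone if*

$$
\gamma_1m_i\ge D\|\boldsymbol a_i\|+\lambda^2(1-\mu m_i)_+,\qquad i=1,2,3. \tag{9}
$$

*For diagonal $J$, this condition is just $\gamma_1\ge D$.*

*(ii) If $\gamma_1m_i<D\|\boldsymbol a_i\|$ for some $i$, then some initial attitude and some constant disturbance with $\|\boldsymbol d\|\le D$ give a maneuver that is not monotone.*

*Proof.* (i) Condition (9) forces $m_i>0$. From (6) and (9),

$$
\begin{aligned}
s_i\dot s_i&\le-\big[(\gamma_1+\lambda\mu|\dot g|)m_i-D\|\boldsymbol a_i\|\big]|s_i|\\
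&\le-\lambda\big[\lambda(1-\mu m_i)_++\mu m_i|\dot g|\big]|s_i| .
\end{aligned}\tag{10}
$$

In particular, $\|\boldsymbol s\|\le\|\boldsymbol s(0)\|=\lambda|g(0)|$. Since $|g|\le\sinh(1)|q_0|\|\boldsymbol q_{\rm v}\|\le\frac12\sinh1$, it follows from (4) that $\|\boldsymbol\omega\|\le\lambda\sinh1$.

On $[0,T)$ we have $\boldsymbol q_{\rm v}\ne0$ by (8), and differentiation gives

$$
\dot g=\tfrac12\left(q_0\sinh q_0-\|\boldsymbol q_{\rm v}\|^2\cosh q_0\right)\boldsymbol e^{\rm T}\boldsymbol\omega .
$$

The expression in parentheses is a difference of two numbers in $[0,\cosh1]$. Hence $|\dot g|\le\frac\lambda2\cosh(1)\sinh(1)<\lambda$. The last bracket in (10) is therefore at least $|\dot g|$, and summing over $i$ gives

$$
\tfrac{\rm d}{{\rm d}t}\|\boldsymbol s\|\le-\lambda|\dot g|\quad\text{on }[0,T). \tag{11}
$$

So $\lambda|g|-\|\boldsymbol s\|$ starts at zero and is nondecreasing on $[0,T)$. As $\boldsymbol s=0$ afterwards, $\|\boldsymbol s\|\le\lambda\|\boldsymbol\sigma\|$ at all times. Consequently,

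$$
\tfrac{\rm d}{{\rm d}t}\cosh q_0=-\tfrac12\boldsymbol\sigma^{\rm T}\boldsymbol\omega=\tfrac12\left(\lambda\|\boldsymbol\sigma\|^2-\boldsymbol\sigma^{\rm T}\boldsymbol s\right)\ge0,
$$

and $|q_0|$ is nondecreasing. For diagonal $J$, we have $m_i=\|\boldsymbol a_i\|\ge1/\mu$, so (9) reduces to $\gamma_1\ge D$.

(ii) Choose $\boldsymbol\xi\in\{-1,1\}^3$ with $\xi_i=1$ and $\boldsymbol a_i^{\rm T}\boldsymbol\xi=m_i$. Set

$$
\boldsymbol d=D\boldsymbol a_i/\|\boldsymbol a_i\|,\qquad \boldsymbol b=J^{-1}(\boldsymbol d-\gamma_1\boldsymbol\xi).
$$

Then $b_i>0$. Take a unit vector $\boldsymbol e_0$ with nonzero entries of signs $\boldsymbol\xi$, so close to the $i$th coordinate vector that $\boldsymbol e_0^{\rm T}\boldsymbol b>0$.

Start from rest with axis $\boldsymbol e_0$ and $\theta(0)\in(0,\pi)$. For small $t$ we have $\operatorname{sgn}(\boldsymbol s)=\boldsymbol\xi$, so the trajectory is continuously differentiable there. At $t=0$, both $\dot{\boldsymbol\sigma}$ and $\gamma_2$ vanish, and hence $\dot{\boldsymbol\omega}(0)=\boldsymbol b$. By (2),

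$$
\dot\theta(t)=(\boldsymbol e_0^{\rm T}\boldsymbol b)\,t+o(t), \tag{12}
$$

which is positive for small $t>0$. ∎

*Remark 1.* Equations (32) and (33) of [1] rest on the estimates

$$
\boldsymbol s^{\rm T}J^{-1}(\gamma_1\operatorname{sgn}(\boldsymbol s)-\boldsymbol d)\ge0,\qquad
\boldsymbol s^{\rm T}J^{-1}\operatorname{sgn}(\boldsymbol s)\ge\|\boldsymbol s\|/\mu .
$$

Suppose that they hold for all $\boldsymbol s$ and all $\|\boldsymbol d\|\le D$. Letting $\boldsymbol s$ tend to the $i$th coordinate vector with the signs $\boldsymbol\xi$ above gives $\gamma_1m_i\ge D\|\boldsymbol a_i\|$ and $\mu m_i\ge1$. Together these imply (9). Thus Theorem 3 covers all parameters for which those estimates are valid.

*Remark 2.* In [1] the Euler axis is described as fixed, which the law (5) does not enforce. If a motion from rest does keep a fixed axis, it is monotone for every $J$ and every $\gamma_1\ge D$. Indeed, $\boldsymbol\omega$ and $\boldsymbol s$ are then parallel to $\boldsymbol e$, so $W=c\|\boldsymbol s\|$ with a constant $c\in(0,1]$. Hence (7) implies (11), and the argument following (11) applies.

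## IV. Examples

### A. The Spacecraft of [1]

The data in [1] are

$$
J=\begin{bmatrix}20&0&0.9\\0&17&0\\0.9&0&15\end{bmatrix},\qquad \lambda=2,\qquad\gamma_1=10,
$$

and the disturbance there is bounded by $D=0.012$. One finds $20\le\mu\le20.9$, $\|\boldsymbol a_i\|<0.07$, and

$$
m_1=\frac{14.1}{299.19},\qquad m_2=\frac1{17},\qquad m_3=\frac{19.1}{299.19}.
$$

Each $m_i$ exceeds $0.047$. The left side of (9) is therefore above $0.47$, while the right side is below $0.25$.

Under the discontinuous law (5), every maneuver of this spacecraft from rest is thus monotone. By Theorem 2, the surface is reached within $20.9\sinh(1)/9.988<2.5$ seconds.

### B. Failure of Finite-Time Reaching at $\gamma_1=D$

Let $\gamma_1=D$ and $\boldsymbol d=[D\ 0\ 0]^{\rm T}$. Consider the constant state

$$
q_0=0.6,\qquad\boldsymbol q_{\rm v}=[0.8\ 0\ 0]^{\rm T},\qquad\boldsymbol\omega=0 .
$$

Here $\gamma_2=0$, and the value $\operatorname{sgn}(\boldsymbol s)=[1\ 0\ 0]^{\rm T}$ gives $\boldsymbol u+\boldsymbol d=0$. This state is therefore a Filippov solution with $\boldsymbol s\ne0$ for all time. For $D=0$ it is a classical solution under any convention for $\operatorname{sgn}(0)$.

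Hence the strict inequality in Theorem 2(i) cannot be removed. The argument in [1] misses this case because it applies a constant-rate lemma to a rate proportional to $\gamma_2(t)$, which vanishes at rest.

### C. Failure of Monotonicity

Let $D=0$, let $\gamma_1>0$ be arbitrary, and take

$$
J=\begin{bmatrix}8&4&0\\4&3&0\\0&0&10\end{bmatrix},\qquad
\boldsymbol e_0=\frac1{\sqrt{66}}\begin{bmatrix}8\\1\\1\end{bmatrix}.
$$

The principal moments $(11\pm\sqrt{89})/2$ and $10$ satisfy the triangle inequalities, so $J$ is the inertia matrix of a rigid body.

Start from rest with axis $\boldsymbol e_0$ and $\theta(0)\in(0,\pi)$. Since $J^{-1}\operatorname{sgn}(\boldsymbol e_0)=[-\frac18\ \ \frac12\ \ \frac1{10}]^{\rm T}$, the computation leading to (12) gives

$$
\dot\theta(t)=\frac{0.4\,\gamma_1}{\sqrt{66}}\,t+o(t).
$$

The angle initially grows, however large the gain is. By Corollary 1, it nevertheless stays below $\pi$ and converges to zero.

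## V. Conclusion

The main theorem of [1] has been reduced to the single inequality (7). For every inertia matrix, its constant term gives finite-time reaching when $\gamma_1>D$. Its dynamic term excludes unwinding during the reaching phase for motions from rest when $\gamma_1\ge D$. Monotonicity of the rotation angle is not needed for either conclusion. It holds for motions from rest under condition (9), and it can fail without that condition.

## References

[1] R.-Q. Dong, A.-G. Wu, and Y. Zhang, "Anti-unwinding sliding mode attitude maneuver control for rigid spacecraft," arXiv:2004.07001, 2020. A revised version appeared in *IEEE Transactions on Automatic Control*, vol. 67, no. 2, pp. 978–985, 2022.

[2] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, no. 1, pp. 63–70, 2000.

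[3] R. Kristiansen and P. J. Nicklasson, "Satellite attitude control by quaternion-based backstepping," in *Proceedings of the American Control Conference*, pp. 907–912, 2005.

[4] P. M. Tiwari, S. Janardhanan, and M. Nabi, "Spacecraft anti-unwinding attitude control using second-order sliding mode," *Asian Journal of Control*, vol. 20, no. 1, pp. 455–468, 2018.

[5] X. Shao, Q. Hu, D. Li, Y. Shi, and B. Yi, "Composite adaptive control for anti-unwinding attitude maneuvers: An exponential stability result without persistent excitation," arXiv:2108.09901, 2021.

[6] T. Guan, B. Li, Y. Song, and G.-R. Duan, "Fixed-time spacecraft attitude control with unwinding-free performance," *IEEE Transactions on Automatic Control*, vol. 70, no. 3, pp. 1898–1904, 2025.

[7] R.-Q. Dong, A.-G. Wu, and Y. Zhang, "Sliding mode attitude maneuver control for rigid spacecraft without unwinding," arXiv:2004.07929, 2020.

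[8] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[9] J.-J. E. Slotine and W. Li, *Applied Nonlinear Control*. Prentice Hall, 1991.

[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
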